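# When estimated weights cannot match exact weights in Metropolis–Hastings algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

The accepted states of a Metropolis–Hastings algorithm can be averaged with their exact importance weights, or with weights estimated from the same run. Iliopoulos and Malefaki proved that estimated weights do at least as well for the independence sampler on a finite state space. We show that this result does not extend to the Langevin algorithm, even if their estimator is replaced by any other regular estimator based on the accepted states and their numbers of repetitions. Regularity is meant in Hájek's sense, with the dominating measure as the unknown parameter.

Consider a target on a connected open set in dimension at least two, whose log-density is $C^2$, is not quadratic, and has a nonsingular Hessian somewhere. Suppose either that the set, the log-density and its gradient are bounded, or that the target is strongly log-concave on $\mathbb R^d$ with bounded Hessian. Then, for every sufficiently small step size, there is a bounded integrand for which every regular estimator has larger asymptotic variance than the estimator with exact weights. In the bounded case, quadratic log-densities are true exceptions, and the conclusion holds at every step size for product targets and for targets skewed at a nondegenerate mode. The proof rests on a general obstruction, the crossing of the boundaries of two regions of sure acceptance.

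*Key words and phrases:* Metropolis–Hastings algorithm, estimated weights, Langevin algorithm, information bound, positive operator.

## 1 Introduction

A Metropolis–Hastings (MH) run can be recorded as a list of accepted states together with the time spent at each. These times are noisy importance weights, so one expects to gain by replacing them with their conditional means. Iliopoulos and Malefaki (2013) found that one can gain even more by estimating those means. This paper asks how far that phenomenon extends.

Let $E\subseteq\mathbb R^d$ be open and connected, and let the target density $\pi$ be positive on $E$ and zero elsewhere. Let $q(\cdot|x)$ be a proposal density on $\mathbb R^d$ that is positive on $E$. Proposals outside $E$ are rejected. For $x,y\in E$ put

$$F(x,y)=\pi(x)q(y|x),\qquad k(x,y)=\min\{F(x,y),F(y,x)\},\qquad \rho(x,y)=\frac{k(x,y)}{\pi(x)\pi(y)}.$$

The acceptance probability at $x$ is $p(x)=\int\rho(x,y)\pi(y)\,dy$. The accepted states $X_1,X_2,\ldots$ form a reversible Markov chain with transition density $\rho(x,y)\pi(y)/p(x)$ and stationary density $g=\kappa p\pi$, where $\kappa=1/E_\pi(p)$. Given this chain, the numbers of repetitions $\xi_i$ are independent geometric variables with means $1/p(X_i)$ (Malefaki and Iliopoulos, 2008; Douc and Robert, 2011). We take $X_1\sim g$ throughout.

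Three estimators of $E_\pi(h)$ are

$$\hat h_{MH}=\frac{\sum_{i=1}^n\xi_ih(X_i)}{\sum_{i=1}^n\xi_i},\qquad \hat h_{IS}=\frac{\sum_{i=1}^nw(X_i)h(X_i)}{\sum_{i=1}^nw(X_i)},\qquad \hat h_{\hat w}=\frac{\sum_{i=1}^n\hat w(X_i)h(X_i)}{\sum_{i=1}^n\hat w(X_i)}.$$

Here $w=\pi/g=1/(\kappa p)$ is the exact weight, which is usually intractable, and $\hat w(x)\propto1/\sum_{j=1}^n\xi_j\rho(x,X_j)$ is its estimate.

Let $G$ be the transition operator of the accepted states, let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(g)$, and put $b=w\{h-E_\pi(h)\}$. On a finite state space the asymptotic variances are

$$\begin{aligned}\sigma^2_{IS}(h)&=\|b\|^2+2\sum_{j\geq1}\langle b,G^jb\rangle,\\ \sigma^2_{MH}(h)&=\sigma^2_{IS}(h)+\langle b,(1-p)b\rangle,\\ \sigma^2_{\hat w}(h)&=\|b\|^2-\langle Gb,p\,Gb\rangle.\end{aligned}\tag{1}$$

The last formula is due to Iliopoulos and Malefaki (2013). They deduced that $\sigma^2_{\hat w}\leq\sigma^2_{IS}$ for the independence sampler by showing that its operator $G$ is positive, that is, $\langle u,Gu\rangle\geq0$ for all $u$. Their simulations show the same ordering for a normal random walk, and the opposite ordering for one artificial, discontinuous proposal. This leaves two questions. Does the ordering hold for other standard smooth samplers? Where it fails, can a better estimate of the weights restore it?

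Earlier work gives sufficient conditions for positivity. Baxendale (2005, Lemma 3.1) and Rudolf and Ullrich (2013) treat the full MH chain. The closest result is Proposition 3 of Doucet et al. (2015), which proves that $G$ is positive for a class of reversible proposals, including independent, normal random walk and positively correlated normal autoregressive ones. For independent sampling, Henmi et al. (2007) explain why an estimated sampling density can outperform the true one. Our lower bound uses the idea of Kong et al. (2003) of treating the dominating measure as the unknown parameter of a Monte Carlo experiment.

We answer both questions in the negative. Section 2 defines the competing estimators and states the results. Section 3 contains examples, some of which show that hypotheses of the results cannot be dropped. Section 4 discusses their scope, and the main proofs are collected in the Appendix.

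## 2 Regular estimators and main results

A lower bound must exclude estimators that simply compute $E_\pi(h)$ by integration. We do this by perturbing the dominating measure, under the following condition.

**(C)** We have $p<1$, and on every closed ball in $E$ the functions $x\mapsto k(x,y)/[\pi(y)\{1-p(y)\}]$, $y\in E$, are uniformly bounded and uniformly Lipschitz.

For $u\in C_c^\infty(E)$, condition (C) makes $v=p\,Gu/(1-p)$ bounded. For small $|\theta|$, let $P_\theta$ be the law of the chain that starts from $g$, makes an accepted move from $x$ into $dy$ with probability

$$\rho(x,y)\pi(y)\{1+\theta u(y)\}\,dy,$$

and rejects with the remaining probability $\{1-p(x)\}\{1-\theta v(x)\}$. Its invariant distribution is $\pi_\theta\propto(1+\theta u)\pi$.

This is again an MH algorithm. With respect to the measure $(1+\theta u)\,dy$, it has unnormalized target density $\pi$ and proposal density $\rho(x,y)\pi(y)$ on $E$, and the rest of the proposal mass lies outside $E$. It has the same function $\rho$. Thus $\hat h_{MH}$ and $\hat h_{\hat w}$ are the same functions of the output for every $\theta$, whereas the exact weights change with $\theta$.

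An estimator is any measurable function $\hat h_n$ of $X_1,\xi_1,\ldots,X_n,\xi_n,X_{n+1}$. It is *regular* if, for every $u\in C_c^\infty(E)$ and $t\in\mathbb R$, with $\theta=tn^{-1/2}$, the law of $n^{1/2}\{\hat h_n-E_{\pi_\theta}(h)\}$ under $P_\theta$ converges to a limit that depends on neither $u$ nor $t$. Its asymptotic variance is the variance of this limit, possibly infinite.

We say that $\hat h_{IS}$ is *out of reach* for $h$ if it is asymptotically normal with variance $\sigma^2_{IS}(h)$ and, for some $\delta>0$, every regular estimator has asymptotic variance at least $\sigma^2_{IS}(h)+\delta$.

The following auxiliary result places $\hat h_{\hat w}$ in this framework.

**Proposition 1.** *Suppose that $\rho$ is bounded away from zero and infinity and that $h$ is bounded.*

*(a) The three estimators are asymptotically normal with the variances in (1). In particular, $\sigma^2_{\hat w}(h)\leq\sigma^2_{IS}(h)$ if $G$ is positive.*

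*(b) If (C) holds, then $\hat h_{\hat w}$ is regular.*

*(c) We have $\sigma^2_{\hat w}(h)\leq4\sigma^2_{MH}(h)$, and the constant 4 is best possible.*

Now suppose that $F$ is $C^1$ on $E\times E$, and put

$$\Delta(x,y)=\log\frac{F(y,x)}{F(x,y)},\qquad N(x,y)=\nabla_x\Delta(x,y).$$

Define a symmetric kernel on $E\times\mathbb R^d$ by

$$\Lambda\big((x,e),(y,e')\big)=I\{\Delta(x,y)=0\}\,F(x,y)\,(|s|+|t|-|s-t|),\tag{2}$$

where $s=e\cdot N(x,y)$ and $t=e'\cdot N(y,x)$. A kernel is called nonnegative definite if all its finite Gram matrices are.

**Theorem 1.** *Let $F$ be $C^1$ on $E\times E$.*

*(a) The kernel $\Lambda$ is not nonnegative definite if, for some $x,y\in E$,*

$$\Delta(x,y)=0,\qquad N(y,x)\neq0,\qquad N(x,y)\notin\mathbb R\,N(x,x).\tag{3}$$

*(b) If $\Lambda$ is not nonnegative definite, then $G$ is not positive. If also (C) holds, then $\hat h_{IS}$ is out of reach for some bounded $h$. If moreover $E$ is bounded and $\rho$ is bounded away from zero and infinity, then $h$ can be taken to be a polynomial.*

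Condition (3) has a geometric meaning. Let $A_x=\{y:\Delta(x,y)\geq0\}$ be the set of proposals that are surely accepted from $x$. Iliopoulos and Malefaki use these sets to compute $\hat w$. When nonzero, $N(x,y)$ and $N(x,x)$ are the normals at $x$ to the boundaries of $A_y$ and $A_x$, and (3) says that these boundaries cross. For the independence sampler the sets are nested, which is why $\hat w$ can be found by sorting. By Theorem 1, a local form of this nesting is also necessary for the variance ordering.

Our main result concerns the Metropolis-adjusted Langevin algorithm (Roberts and Tweedie, 1996). Here $\pi\propto e^{-U}$ on $E$, and the proposal from $x$ is $\mathcal N(x-\tau\nabla U(x),2\tau I)$. Write $H=\nabla^2U$. We consider two settings.

**(A)** The set $E$ is bounded, and $U$ and $\nabla U$ are bounded on it.

**(B)** $E=\mathbb R^d$, the eigenvalues of $H$ lie in an interval $[m,L]\subset(0,\infty)$, and $\tau<1/(2L)$.

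**Theorem 2.** *Let $d\geq2$. Suppose that $U\in C^2(E)$ is not a polynomial of degree at most two, and that $H$ is nonsingular at some point. Then $\Lambda$ is not nonnegative definite, and hence $G$ is not positive, in each of the following cases:*

*(a) $\tau<\tau_0$, where $\tau_0>0$ depends on $U$;*

*(b) $\tau$ is arbitrary, and $U(x)=U_1(x_1,\ldots,x_j)+U_2(x_{j+1},\ldots,x_d)$ for some $1\leq j<d$;*

*(c) $\tau$ is arbitrary, and $U$ is $C^3$ near a nondegenerate critical point at which its third derivative is nonzero.*

*In each case, if (A) or (B) holds, then so does (C), and $\hat h_{IS}$ is out of reach for some bounded $h$. Under (A), $h$ can be taken to be a polynomial, and $\sigma^2_{\hat w}(h)>\sigma^2_{IS}(h)$.*

Combining this with Proposition 1 and the calculation in Section 3.1 gives a characterization.

**Corollary 1.** *Let $d\geq2$ and $U\in C^2(E)$, assume (A), and let $H$ be nonsingular somewhere. For the Langevin algorithm the following are equivalent.*

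*(i) $U$ is quadratic.*

*(ii) For all sufficiently small $\tau$, $\sigma^2_{\hat w}(h)\leq\sigma^2_{IS}(h)$ for every bounded $h$.*

*(iii) For each step size in some sequence tending to zero, every bounded $h$ has a regular estimator with asymptotic variance at most $\sigma^2_{IS}(h)$.*

## 3 Examples

For a differentiable function $f$, let

$$T_f(x,y)=f(y)-f(x)-\tfrac12(y-x)\cdot\{\nabla f(x)+\nabla f(y)\}.$$

This is the error of the trapezoidal rule, and it vanishes when $f$ is quadratic. The familiar formula for the Langevin acceptance ratio reads

$$\Delta(x,y)=-T_U(x,y)+\tfrac\tau4\{|\nabla U(x)|^2-|\nabla U(y)|^2\}.\tag{4}$$

Recall also that sums and products of nonnegative definite kernels are nonnegative definite, as is $\min\{f(x),f(y)\}$ for $f\geq0$.

### 3.1 Langevin algorithm: Normal target distribution

Let $U(x)=x^THx/2+\beta\cdot x$, and put $f(x)=\exp\{-|x|^2/(4\tau)-\beta\cdot x/2\}$. Expanding the square in the proposal density gives

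$$k(x,y)\propto f(x)f(y)\,e^{x^T(I-\tau H)y/(2\tau)}\min\big\{e^{-\tau|\nabla U(x)|^2/4},e^{-\tau|\nabla U(y)|^2/4}\big\}.$$

Hence $G$ is positive whenever $I-\tau H$ is nonnegative definite. This is essentially the autoregressive case of Doucet et al. (2015), and it shows that quadratic $U$ must be excluded from Theorem 2.

### 3.2 Langevin algorithm: Spherical quartic target distribution

The restriction to small steps in Theorem 2(a) cannot be removed. Let $E$ be the unit ball, $U(x)=|x|^2/2+\varepsilon|x|^4/8$, and $0<2\varepsilon\leq\tau\leq1/2$. If $a=|x|^2/2\leq a'=|y|^2/2$, then (4) gives

$$\Delta(x,y)=\tfrac\varepsilon4(a'-a)|x-y|^2-\tfrac\tau2\{a'(1+\varepsilon a')^2-a(1+\varepsilon a)^2\}\leq(a'-a)(\varepsilon-\tau/2)\leq0.$$

Therefore $k(x,y)=F(y,x)$. Put $c(a)=1-\tau(1+\varepsilon a)>0$ and $f_j(a)=c(a)^j\exp\{-a-\varepsilon a^2/2-c(a)^2a/(2\tau)\}$. Then

$$k(x,y)\propto\sum_{j\geq0}\frac{(x\cdot y)^j}{j!\,(2\tau)^j}\,e^{-a/(2\tau)}f_j(a').$$

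The function $r_j(a)=e^{-a/(2\tau)}/f_j(a)$ is increasing on $[0,1/2]$, because

$$\log r_j(a)=-j\log c(a)-\varepsilon a^2/2+\tau a(1+\varepsilon a)^2/2.$$

Thus $e^{-a/(2\tau)}f_j(a')=f_j(a)f_j(a')\min\{r_j(a),r_j(a')\}$, and $k$ is nonnegative definite.

So $\sigma^2_{\hat w}(h)\leq\sigma^2_{IS}(h)$ for every bounded $h$ when $2\varepsilon\leq\tau\leq1/2$. For $d\geq2$, Theorem 2(a) shows that this property is lost when the step size is made sufficiently small.

### 3.3 Langevin algorithm: A probit posterior

Iliopoulos and Malefaki (2013, Section 3.4) use a five-dimensional probit posterior with a normal prior for the Pima data. Since $0<-(\log\Phi)''<1$, where $\Phi$ is the standard normal distribution function, the eigenvalues of $H$ lie in a compact subinterval of $(0,\infty)$.

Along the intercept axis, $U$ equals a multiple of $t^2$ plus $n_0\log t+O(1)$ as $t\to\infty$, where $n_0>0$ is the number of zero responses. Hence $U$ is not quadratic. At every sufficiently small Langevin step size, $\hat h_{IS}$ is therefore out of reach for some bounded $h$.

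### 3.4 Barker proposal: Normal target distribution

Theorem 1 applies to other samplers as well, and in dimension one. Let $\pi$ be the standard normal distribution restricted to a bounded interval $(-R,R)$. The proposal of Livingstone and Zanella (2022) is

$$q(y|x)=\frac{2\varphi(y-x)}{1+e^{(y-x)x}},$$

where we take $\varphi$ to be a centred normal density. The probability of proposing outside $E$ is bounded below and $F$ is smooth up to the boundary, so (C) holds. We have

$$\Delta(x,y)=\tfrac12(x^2-y^2)+\log(1+e^{(y-x)x})-\log(1+e^{(x-y)y}).$$

Consequently $\Delta(x,-x)=0$, $N(x,x)=0$ and $N(x,-x)=x\tanh(x^2)$. Condition (3) holds with $y=-x\neq0$. Whatever the proposal scale, $\hat h_{IS}$ is out of reach for some polynomial.

### 3.5 Antithetic proposal: Uniform target distribution

Let $\pi$ be uniform on $(0,1)$. Propose uniformly from the half of the interval containing the current state with probability $\varepsilon$, and uniformly from the other half otherwise. Then $p\equiv1$. If $h=\pm1$ on the two halves, then $Gh=(2\varepsilon-1)h$, and (1) gives $\sigma^2_{\hat w}(h)/\sigma^2_{MH}(h)=4(1-\varepsilon)^2$. This proves that the constant in Proposition 1(c) is sharp.

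## 4 Discussion

The superiority of estimated weights over exact ones depends on the geometry of the acceptance regions. For the Langevin algorithm with small steps, in the setting of Corollary 1, it singles out the quadratic log-densities. Where Theorem 1 applies, the loss is due to limited information in the output, so no regular refinement of $\hat w$ can remove it.

The results have several limits. They produce an integrand for which the loss occurs, but they do not say that the loss is large or that it affects low-order moments. They do not cover estimators that use rejected proposals (Rudolf and Sprungk, 2020; Schuster and Klebanov, 2021), additional simulations (Douc and Robert, 2011), or known Lebesgue integrals, as gradient control variates do. Under (B) the lower bound holds for all regular estimators, but we have not proved that $\hat h_{\hat w}$ is one of them. The Langevin algorithm in dimension one remains open.

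## Appendix: Proofs

The accepted states have a positive transition density, so the stationary sequence $Z_i=(X_i,\xi_i)$ is ergodic. We use the central limit theorem for stationary ergodic square-integrable martingale differences (Billingsley, 1961).

### A.1 The information bound

Assume (C), fix a nonzero $u\in C_c^\infty(E)$, and put

$$S_i=u(X_{i+1})-(\xi_i-1)v(X_i),\qquad J(u)=\Big\langle Gu,\frac p{1-p}Gu\Big\rangle,\qquad \mathcal I(u)=\|u\|^2+J(u).$$

Given $X_i$, the variables $\xi_i$ and $X_{i+1}$ are independent, and $\xi_i-1$ has mean $(1-p)/p$ and variance $(1-p)/p^2$. Hence the $S_i$ are martingale differences with variance $\mathcal I(u)$, which is finite because $Gu$ and $v$ are bounded.

The log-likelihood ratio of $P_\theta$ to $P_0$ is

$$\sum_{i=1}^n\big[\log\{1+\theta u(X_{i+1})\}+(\xi_i-1)\log\{1-\theta v(X_i)\}\big].$$

We have $E\xi_i=\kappa$ and $E\{u(X_{i+1})^2+(\xi_i-1)v(X_i)^2\}=\mathcal I(u)$. By Taylor's formula and the ergodic theorem, at $\theta=tn^{-1/2}$ the log-likelihood ratio equals

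$$tn^{-1/2}\sum_{i=1}^nS_i-\tfrac12t^2\mathcal I(u)+o_P(1).\tag{5}$$

The family is therefore locally asymptotically normal. For bounded $h$, the derivative of $E_{\pi_\theta}(h)$ at zero is $\langle u,b\rangle$.

The convolution theorem states that, in a locally asymptotically normal family with information $\mathcal I>0$, the limit law of a regular estimator of a parameter with derivative $D$ is the convolution of $\mathcal N(0,D^2/\mathcal I)$ with another law (Hájek, 1970; van der Vaart and Wellner, 1996, Theorem 3.11.2). Thus every regular estimator has asymptotic variance at least

$$\frac{\langle u,b\rangle^2}{\mathcal I(u)}\geq2\langle u,b\rangle-\mathcal I(u).\tag{6}$$

### A.2 Proof of Proposition 1

(a) The functions $p$ and $w$, and the transition density of $(X_i)$ relative to $g$, are bounded away from zero and infinity. By Doeblin's argument, the $j$-step density relative to $g$ differs from one by at most $C\gamma^j$, uniformly, for some $\gamma<1$. The assertions about $\hat h_{IS}$ and $\hat h_{MH}$ are then standard.

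For $\hat h_{\hat w}$ we use the usual moment argument for U-statistics of mixing sequences (cf. Yoshihara, 1976). The density bound and reversibility give the following fact. Consider a function of at most four of the $Z_i$, bounded by a constant times the product of their $\xi_i$. Suppose that it integrates to zero, under the stationary law, in a variable whose index is the smallest or the largest. If this index is at distance $j$ from the others, then the expectation of the function is $O(\gamma^j)$.

Put

$$\eta(x,Z_j)=w(x)\xi_j\rho(x,X_j)-1,\qquad\delta_n(x)=\frac1n\sum_{j=1}^n\eta(x,Z_j).$$

Then $E\eta(x,Z_j)=0$ for each $x$, $\hat w\propto w/(1+\delta_n)$, and $1+\delta_n\geq\inf w\,\inf\rho>0$. In each term $\eta(X_i,Z_j)\eta(X_i,Z_l)$, one of $j,l$ is an extreme index. Summing the resulting bounds gives

$$E\Big\{\frac1n\sum_{i=1}^n\delta_n(X_i)^2\Big\}=O(n^{-1}).\tag{7}$$

Next, $\zeta(Z_i,Z_j)=b(X_i)\eta(X_i,Z_j)-\xi_jp(X_j)Gb(X_j)$ integrates to zero in each variable. The expectation of a product of two such terms is thus $O(\gamma^{\max(j_1,j_3)})$, where $j_1$ and $j_3$ are the first and last gaps between the four ordered indices. Hence $E\{\sum_{i,j}\zeta(Z_i,Z_j)\}^2=O(n^2)$.

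Since $1/(1+\delta_n)=1-\delta_n+O(\delta_n^2)$, we obtain, after shifting one index,

$$\frac1n\sum_{i=1}^n\frac{b(X_i)}{1+\delta_n(X_i)}=\frac1n\sum_{i=1}^nM_i+O_P(n^{-1}),\qquad M_i=b(X_{i+1})-\xi_ip(X_i)Gb(X_i).$$

The error $\hat h_{\hat w}-E_\pi(h)$ is the left side divided by $n^{-1}\sum_iw(X_i)/\{1+\delta_n(X_i)\}$, which tends to one in probability by (7). The $M_i$ are martingale differences with variance

$$\|b\|^2-\|Gb\|^2+\langle Gb,(1-p)Gb\rangle=\sigma^2_{\hat w}(h).\tag{8}$$

This proves (a).

(b) With all functions evaluated at $X_i$,

$$E(M_iS_i\mid X_i)=G(bu)-Gb\,Gu+p\,Gb\,v\,\frac{1-p}{p^2}=G(bu).$$

Thus $E(M_iS_i)=\langle b,u\rangle$. By (5) and Le Cam's third lemma, the limit of $n^{1/2}\{\hat h_{\hat w}-E_\pi(h)\}$ under $P_{t/\sqrt n}$ is $\mathcal N(t\langle b,u\rangle,\sigma^2_{\hat w}(h))$. The shift equals that of the parameter, which proves regularity.

(c) Insert the pointwise inequality $(Gb)^2\leq4b^2+\frac43(b+Gb)^2$ in the last term on the left of (8). This gives

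$$\sigma^2_{\hat w}(h)\leq\big\langle b,\{I-G^2+\tfrac43(I+G)^2\}b\big\rangle+4\langle b,(1-p)b\rangle.$$

For $-1\leq\lambda<1$,

$$4\,\frac{1+\lambda}{1-\lambda}-(1-\lambda^2)-\frac43(1+\lambda)^2=\frac{(1+\lambda)^2(5+\lambda)}{3(1-\lambda)}\geq0.$$

By the spectral theorem, the first inner product is at most $4\sigma^2_{IS}(h)$. The bound now follows from (1). Sharpness was shown in Section 3.5. ∎

### A.3 Proof of Theorem 1

(a) Choose $e$ with $e\cdot N(x,x)=0$ and $e\cdot N(x,y)=1$, and choose $e'$ with $e'\cdot N(y,x)=1$. The Gram matrix of $\Lambda$ at $(x,e)$ and $(y,e')$ has a zero diagonal entry and off-diagonal entry $2F(x,y)>0$. Its determinant is negative.

(b) Choose finitely many points $(x_i,e_i)$ and real numbers $c_i$ such that

$$\sum_{i,j}c_ic_j\Lambda\big((x_i,e_i),(x_j,e_j)\big)=-\alpha<0,$$

and let $\nu_\varepsilon=\sum_ic_i(\delta_{x_i+\varepsilon e_i}-\delta_{x_i})$, where $\delta_x$ is a unit mass at $x$. Integrating a function $f$ against $\nu_\varepsilon\otimes\nu_\varepsilon$ produces double differences

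$$f(x+\varepsilon e,y+\varepsilon e')-f(x+\varepsilon e,y)-f(x,y+\varepsilon e')+f(x,y).$$

These are $o(\varepsilon)$ as $\varepsilon\downarrow0$ whenever $f$ is differentiable at $(x,y)$.

Write $2k(x,y)=F(x,y)+F(y,x)-|D(x,y)|$, where $D=F(e^\Delta-1)$. If $\Delta(x,y)\neq0$, then $k$ is differentiable at $(x,y)$. If $\Delta(x,y)=0$, then, since $\Delta$ is antisymmetric,

$$D(x+\varepsilon e,y+\varepsilon e')=\varepsilon F(x,y)(s-t)+o(\varepsilon),$$

with $s,t$ as in (2). The same expansion applies with $e$ or $e'$ replaced by zero. In both cases the double difference of $2k$ is $\varepsilon\Lambda+o(\varepsilon)$. Hence

$$\iint2k\,d\nu_\varepsilon\,d\nu_\varepsilon=-\alpha\varepsilon+o(\varepsilon).\tag{9}$$

Now $\langle u,Gu\rangle=\kappa\iint k(x,y)u(x)u(y)\,dx\,dy$, and $k$ is continuous. Smoothing $\nu_\varepsilon$ with a sufficiently narrow mollifier shows that $G$ is not positive.

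Assume (C), and define

$$k_2(x,x')=\int_E\frac{k(x,y)k(x',y)}{\pi(y)\{1-p(y)\}}\,dy.$$

This kernel is continuous by (C). Moreover, $|\int k(x,y)\,\nu_\varepsilon(dx)|\leq C\varepsilon\,\pi(y)\{1-p(y)\}$ for all $y$, so $\iint k_2\,d\nu_\varepsilon\,d\nu_\varepsilon=O(\varepsilon^2)$. This is negligible compared with (9). Fixing a small $\varepsilon$ and mollifying, we obtain $u\in C_c^\infty(E)$ with

$$2\langle u,Gu\rangle+J(u)=\kappa\iint(2k+k_2)(x,y)\,u(x)u(y)\,dx\,dy<0.\tag{10}$$

Take $h=\kappa p\,(u-Gu)$. This function is bounded, $E_\pi(h)=0$, and $b=u-Gu$. We have

$$\sum_{i=1}^nb(X_i)=\sum_{i=1}^n\{u(X_{i+1})-Gu(X_i)\}+O(1),\qquad\frac1n\sum_{i=1}^nw(X_i)\to1\quad\text{a.s.}$$

So $\hat h_{IS}$ is asymptotically normal with $\sigma^2_{IS}(h)=\|u\|^2-\|Gu\|^2$. By (6) and (10), every regular estimator has asymptotic variance at least

$$2\langle u,b\rangle-\mathcal I(u)=\|u\|^2-2\langle u,Gu\rangle-J(u)>\|u\|^2\geq\sigma^2_{IS}(h).$$

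Finally, let $E$ be bounded and $\rho$ be bounded away from zero and infinity. Keep $u$ fixed. By the density bound in A.2, both $2\langle u,b\rangle-\mathcal I(u)$ and $\sigma^2_{IS}(h)$ are continuous in $h\in L^2(\pi)$. Polynomials are dense in this space, so the strict inequality persists for some polynomial. ∎

### A.4 Proof of Theorem 2

By a *sector* we mean a set $\{r\omega:r\in\mathcal R,\ \omega\in\Omega\}$, where $\mathcal R\subset(0,\infty)$ is an open interval and $\Omega$ is a nonempty open subset of the unit sphere.

**Lemma 1.** *Let $d\geq2$, and let $W$ be $C^2$ on a sector. Suppose that $T_W(z,z')=0$ whenever $|z|=|z'|$. Then*

$$W(z)=P(z)+\psi(|z|^2/2)\tag{11}$$

*for a polynomial $P$ of degree at most two and a $C^2$ function $\psi$.*

*Proof.* Since $d\geq2$, there are affinely independent $\omega_0,\ldots,\omega_d\in\Omega$. Fix $r$, and put $z_i=r\omega_i$ and $e_i=z_i-z_0$. Define a matrix $Q_r$ by $Q_re_i=\nabla W(z_i)-\nabla W(z_0)$ for $1\leq i\leq d$. It is symmetric, because

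$$0=T_W(z_0,z_i)+T_W(z_i,z_j)+T_W(z_j,z_0)=\tfrac12(e_i\cdot Q_re_j-e_j\cdot Q_re_i).$$

Let $P_r$ be the polynomial with constant Hessian $Q_r$ whose value and gradient at $z_0$ agree with those of $W$, and put $f=W-P_r$. Then $T_f$ vanishes on pairs of points of $r\Omega$, and $\nabla f(z_i)=0$ for all $i$. From $T_f(z_0,z_i)=0$ we get $f(z_i)=0$.

For any $z\in r\Omega$, the equation $T_f(z_i,z)=0$ now reads $f(z)=\frac12(z-z_i)\cdot\nabla f(z)$. Subtracting these equations gives $e_i\cdot\nabla f(z)=0$ for all $i$. Hence $\nabla f(z)=0$ and $f(z)=0$. That is,

$$W(r\omega)=P_r(r\omega),\qquad\nabla W(r\omega)=(\nabla P_r)(r\omega),\qquad\omega\in\Omega.$$

The coefficients of $P_r$ are $C^1$ in $r$. Differentiating the first identity in $r$ and using the second shows that the polynomial $\partial_rP_r$ vanishes on $r\Omega$. By analyticity it vanishes on the whole sphere of radius $r$, so it is a multiple of $|z|^2-r^2$. Integrating from a fixed $r_0$ gives $P_r(z)=P_{r_0}(z)+c_1(r)|z|^2+c_2(r)$. Thus $W-P_{r_0}$ depends only on $|z|$. ∎

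Call a step size *admissible* if the corresponding $\Lambda$ is nonnegative definite. Call $x_0\in E$ *ordinary* if $\nabla U(x_0)\neq0$ and $H(x_0)$ is nonsingular.

**Step 1: a change of coordinates.** Near a point where $H$ is nonsingular, $z=\nabla U(x)$ is a $C^1$ coordinate. The local Legendre transform $W(z)=z\cdot x-U(x)$ is $C^2$, with $\nabla W(z)=x$ and $\nabla^2W(z)=H(x)^{-1}$. If $z'=\nabla U(y)$, substitution gives $T_W(z,z')=-T_U(x,y)$. So (4) becomes

$$\tilde\Delta(z,z')=T_W(z,z')+\tfrac\tau4(|z|^2-|z'|^2),$$

whose gradient in $z$ is

$$\tilde N(z,z')=\tfrac12\{\nabla W(z')-\nabla W(z)-\nabla^2W(z)(z'-z)\}+\tfrac\tau2z.\tag{12}$$

In particular, $\tilde N(z,z)=\tau z/2$. Since $\tilde N(z,z')=H(x)^{-1}N(x,y)$, we may replace $N$ by $\tilde N$ in (3), and also in (2) after a linear change of the directions at each point.

**Step 2: if some step size is admissible, then (11) holds near every ordinary point.** Let $x_0$ be ordinary, and write $z_0=\nabla U(x_0)=r_0\omega_0$. We work so close to $(z_0,z_0)$ that $\tilde N$ does not vanish.

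At $(r_0,\omega_0,z_0)$, the function $\tilde\Delta(r\omega,z')$ vanishes and has $r$-derivative $\tau r_0/2\neq0$. By the implicit function theorem, its nearby zeros form a $C^1$ graph $r=r^*(\omega,z')$, with $\omega$ ranging over a connected neighbourhood of $\omega_0$.

By Theorem 1(a), $\tilde N(r\omega,z')$ is parallel to $\omega$ at each of these zeros. The derivative of $r^*$ in $\omega$ therefore vanishes. Since $\tilde\Delta(z',z')=0$, it follows that $r^*(\omega,z')=|z'|$ for $z'$ close to $z_0$. Thus, on a small sector around $z_0$, the equality $|z|=|z'|$ implies $T_W(z,z')=\tilde\Delta(z,z')=0$. Lemma 1 gives (11). This conclusion is a property of $U$ and does not involve $\tau$.

**Step 3: if $\psi''\equiv0$ in all these local representations, then $U$ is quadratic.** In that case $H$ is constant near each ordinary point. Nondegenerate critical points are isolated, punctured balls are connected, and $H$ is continuous. Hence $H$ is locally constant wherever it is nonsingular. If $H_0$ is a nonsingular value of $H$, the set $\{H=H_0\}$ is both open and closed in $E$, so it equals $E$.

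**Step 4: proof of (a).** Suppose that there are admissible step sizes tending to zero. Consider a sector on which (11) holds, and points $z,z'$ in it with $|z|^2/2=|z'|^2/2=a$. Then $\tilde\Delta(z,z')=0$ for every $\tau$. Using $z\cdot(z'-z)=-|z-z'|^2/2$ in (12), we find

$$\tilde N(z,z')=\Big\{1+\frac{\beta|z-z'|^2}\tau\Big\}\frac\tau2z,\qquad\beta=\frac{\psi''(a)}2.$$

At each $z$ choose a direction whose inner product with $\tau z/2$ is one. Then $s=t$ in (2). For admissible $\tau$, the kernel

$$F\big(\nabla W(z),\nabla W(z')\big)\,\Big|1+\frac{\beta|z-z'|^2}\tau\Big|\tag{13}$$

is therefore nonnegative definite on this piece of the sphere.

Let $z(s)$ be a unit-speed arc in that piece, and put $x(s)=\nabla W(z(s))$ and $c=|x'(0)|^2/4>0$. Evaluate (13) at the points $z(\tau^{1/2}s_i)$, for arbitrary real $s_1,\ldots,s_l$, and divide by $F(x(0),x(0))$. As $\tau\to0$ through admissible values, the entries converge to $\phi(s_i-s_j)$, where

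$$\phi(s)=e^{-cs^2}|1+\beta s^2|.$$

By Bochner's theorem, $\phi$ is a characteristic function.

If $\beta>0$, its Fourier transform at $t$ is a positive multiple of $1+\beta/(2c)-\beta t^2/(4c^2)$. This is negative for large $t$, which is impossible. If $\beta<0$, then $\phi$ is smooth near zero but not differentiable at $|\beta|^{-1/2}$. This is also impossible, since a characteristic function that is twice differentiable at zero is $C^2$ everywhere.

Hence $\psi''(a)=0$ for every $a$. Step 3 then makes $U$ quadratic, a contradiction.

**Step 5: proof of (b).** Suppose that some step size is admissible. The matrix $H$ is block diagonal, and so is $\nabla^2W$. Taking the $(1,d)$ entry of the Hessian in (11) gives

$$\partial_1\partial_dP+\psi''(|z|^2/2)\,z_1z_d=0.$$

The first term is constant, while $z_1z_d$ is not constant on any open piece of a sphere. Hence $\psi''\equiv0$, and Step 3 again gives a contradiction.

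**Step 6: proof of (c).** Suppose that some step size is admissible. Around the given critical point, $W$ is defined and $C^3$ on a ball centred at zero, whose nonzero points correspond to ordinary points.

Fix $e\in\mathbb R^d$. Since $d\geq2$, we can take $z\neq0$ in this ball with $z\perp e$. By (11), the function $s\mapsto W(z+se)$ is, near $s=0$, the sum of a quadratic polynomial and an even function. Thus $D^3W(z)[e,e,e]=0$.

Letting $z\to0$ gives $D^3W(0)[e,e,e]=0$ for every $e$, so $D^3W(0)=0$. Differentiating $H(x)=\{\nabla^2W(\nabla U(x))\}^{-1}$ shows that $D^3U$ vanishes at the critical point, contrary to the hypothesis.

**Step 7: verification of (C).** Fix a closed ball $K\subset E$. Under (A) or (B), the $x$-gradients of $\log F(x,y)$ and $\log F(y,x)$ are $O(1+|y|)$, uniformly for $x\in K$. So $\log k(\cdot,y)$ has Lipschitz constant $O(1+|y|)$ on $K$. Since $k(x,y)\leq\pi(y)q(x|y)$, it suffices to prove that

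$$\sup_{y\in E}\ \frac{(1+|y|)\sup_{x\in K}q(x|y)}{1-p(y)}<\infty.\tag{14}$$

Under (A), the numerator is bounded. The denominator is at least the probability of proposing outside $E$, which is bounded below. Moreover, $\pi$ and $q$, and hence $\rho$, are bounded away from zero and infinity.

Under (B), place the mode at the origin. We have

$$1-p(y)=\int q(x|y)\{1-e^{\Delta(y,x)}\}_+\,dx.$$

If $y\neq0$, then $N(y,y)=\tau H(y)\nabla U(y)/2\neq0$, so $\Delta(y,\cdot)$ takes negative values. It also does so for $y=0$, since $\Delta(0,x)=-\tau|H(0)x|^2/4+o(|x|^2)$. Thus $1-p$ is positive. It is lower semicontinuous by Fatou's lemma, and so is bounded below on compact sets.

For large $|y|$, let $B_y$ be the preimage under the diffeomorphism $\nabla U$ of the unit ball centred at $(1+2/|\nabla U(y)|)\nabla U(y)$. It contains a ball of radius $1/L$. Every $x\in B_y$ satisfies $|x-y|\leq3/m$ and $|\nabla U(x)|\geq|\nabla U(y)|+1$. As $|T_U(y,x)|\leq L|x-y|^2$, formula (4) gives $\Delta(y,x)\leq-1$ on $B_y$ once $|y|$ is large enough. Therefore, for constants $c,C>0$ and large $|y|$,

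$$1-p(y)\geq c\exp\Big\{-\frac{(\tau L|y|+C)^2}{4\tau}\Big\},\qquad\sup_{x\in K}q(x|y)\leq C\exp\Big\{-\frac{((1-\tau L)|y|-C)^2}{4\tau}\Big\}.$$

Since $1-\tau L>\tau L$, (14) follows.

The remaining assertions of Theorem 2 now follow from Theorem 1(b) and Proposition 1(a,b). ∎

## References

Baxendale, P.H. (2005). Renewal theory and computable convergence rates for geometrically ergodic Markov chains. *Annals of Applied Probability*, **15**, 700–738.

Billingsley, P. (1961). The Lindeberg–Lévy theorem for martingales. *Proceedings of the American Mathematical Society*, **12**, 788–792.

Douc, R. and Robert, C.P. (2011). A vanilla Rao–Blackwellization of Metropolis–Hastings algorithms. *Annals of Statistics*, **39**, 261–277.

Doucet, A., Pitt, M.K., Deligiannidis, G. and Kohn, R. (2015). Efficient implementation of Markov chain Monte Carlo when using an unbiased likelihood estimator. *Biometrika*, **102**, 295–313.

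Hájek, J. (1970). A characterization of limiting distributions of regular estimates. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, **14**, 323–330.

Henmi, M., Yoshida, R. and Eguchi, S. (2007). Importance sampling via the estimated sampler. *Biometrika*, **94**, 985–991.

Iliopoulos, G. and Malefaki, S. (2013). Variance reduction of estimators arising from Metropolis–Hastings algorithms. *Statistics and Computing*, **23**, 577–587.

Kong, A., McCullagh, P., Meng, X.-L., Nicolae, D. and Tan, Z. (2003). A theory of statistical models for Monte Carlo integration (with discussion). *Journal of the Royal Statistical Society, Series B*, **65**, 585–618.

Livingstone, S. and Zanella, G. (2022). The Barker proposal: combining robustness and efficiency in gradient-based MCMC. *Journal of the Royal Statistical Society, Series B*, **84**, 496–523.

Malefaki, S. and Iliopoulos, G. (2008). On convergence of properly weighted samples to the target distribution. *Journal of Statistical Planning and Inference*, **138**, 1210–1225.

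Roberts, G.O. and Tweedie, R.L. (1996). Exponential convergence of Langevin distributions and their discrete approximations. *Bernoulli*, **2**, 341–363.

Rudolf, D. and Sprungk, B. (2020). On a Metropolis–Hastings importance sampling estimator. *Electronic Journal of Statistics*, **14**, 857–889.

Rudolf, D. and Ullrich, M. (2013). Positivity of hit-and-run and related algorithms. *Electronic Communications in Probability*, **18**, 1–8.

Schuster, I. and Klebanov, I. (2021). Markov chain importance sampling – a highly efficient estimator for MCMC. *Journal of Computational and Graphical Statistics*, **30**, 260–268.

van der Vaart, A.W. and Wellner, J.A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

Yoshihara, K. (1976). Limiting behavior of U-statistics for stationary, absolutely regular processes. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, **35**, 237–252.
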